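# Sharp Bounds on the Spurious Factors of the Multivariate Kendall's tau Matrix

Claude

*Autonomous unpublished manuscript*

The eigenvalues of the multivariate Kendall's tau matrix are widely used to count factors in heavy-tailed panels, and the supporting theory assumes serial independence. In this paper we ask what they show when the panel has a unit root and no common trend. With the sample covariance matrix, one spurious factor can then account for almost all of the variation. We prove that with Kendall's tau the leading $k$ spurious factors account asymptotically for at most $k/(k+1)$, whatever the sizes of the shocks. The constant is sharp, already for i.i.d. Cauchy increments. More generally, we determine the closed convex hull of the possible large-$N$ spectra for every sample size: it is generated by the vertices of Loday's associahedron. When the shock sizes are exchangeable, the spurious factors never disappear. The Kendall eigenvalue-ratio estimators report exactly one factor under finite variance, and can report any positive number in the infinite-variance stable case.

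## 1. Introduction

Choosing the number of factors is the first step in the analysis of a panel with many series ($N$) and many dates ($T$). The criteria of Bai and Ng [3] and Ahn and Horenstein [1] use the sample covariance matrix and require moments. Yu, He and Zhang [18] replaced it with the multivariate Kendall's tau matrix of Choi and Marden [5]. Their estimators, MKER and MKTCR, are consistent in elliptical factor models without any moment condition. The same matrix is used by Fan et al. [6] and He et al. [7], and Cen et al. [4] recently gave a different moment-free procedure. In all four papers the underlying observations are independent over time.

Economic series, however, are often highly persistent. Onatski and Wang [13] showed that principal components find factors in an integrated panel that has none. Under finite fourth moments, the $j$-th component explains a fraction of the variance tending to $6/(\pi j)^2$, about 61% for the first. With heavy tails the effect can be worse, because one large shock pushes the first fraction towards 100%. This raises a question about the method of [18]: *how much factor structure can Kendall's tau find in a heavy-tailed panel that is merely persistent?*

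To our knowledge this question has not been studied. Hu et al. [8] treat spurious covariance eigenvalues caused by heavy tails alone. Xie and Zhu [17] treat marginal rank correlations between two scalar random walks. Closest in spirit are Kabluchko and Marynych [9] and Kabluchko, Marynych and Raschel [10], who find the limiting shape of a high-dimensional walk with i.i.d. steps, under finite variance and under heavy tails respectively. We use their observation that the steps are nearly orthogonal. They do not study Kendall's tau or bounds that are uniform in the step sizes.

Our answer has three parts. Firstly, we prove the sharp ceiling $k/(k+1)$ and find the exact worst case of every symmetric convex function of the spectrum. The shock sizes may be dependent, heterogeneous and without moments, and no relation between $N$ and $T$ is needed. Secondly, for exchangeable shock sizes we show that the part left unexplained by $k$ spurious factors has order between $1/k$ and $(\ln k)/k$, for all tails. Thirdly, we identify the limiting spectrum, show that both orders occur, and find what MKER and MKTCR report.

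For a nonnegative definite matrix or operator $A$, let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its eigenvalues, padded with zeros, and let $S_k(A)=\sum_{j\le k}\lambda_j(A)$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Put $n=T-1$ and $m=\min\{N,T\}$. A pair of dates $s<t$ is identified with the interval $I=\{s,\dots,t-1\}\subset\{1,\dots,n\}$, and $\operatorname{avg}_I$ is the average over these $\binom T2$ intervals. For random sequences, $X\asymp Y$ means that both $X/Y$ and $Y/X$ are $O_p(1)$.

Section 2 describes the estimators and the model. Section 3 states the main results. Section 4 works out the finite-variance and infinite-variance cases, and Section 5 concludes. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Multivariate Kendall's tau Matrix

**Definition 2.1.** Given $y_1,\dots,y_T\in\mathbb R^N$, let $s_I=(y_t-y_s)/\|y_t-y_s\|$, with $s_I$ a fixed unit vector if $y_t=y_s$. The sample multivariate Kendall's tau matrix is
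$$\hat K=\operatorname{avg}_I\, s_Is_I^\top .$$

Since $\operatorname{Tr}\hat K=1$, the sum $S_k(\hat K)$ is the fraction explained by $k$ factors.

We use the versions of the estimators in [18] that allow zero factors. Fix $c>0$ and $k_{\max}\ge1$. Put $\hat\lambda_0=2/\ln m$, $\hat\lambda_j=\lambda_j(\hat K)+c/\sqrt m$ for $j\ge1$, and $V_j=\sum_{i=j+1}^m\hat\lambda_i$. Then
$$\tilde r_{MKER}=\mathop{\arg\max}_{0\le j\le k_{\max}}\frac{\hat\lambda_j}{\hat\lambda_{j+1}},\qquad
\tilde r_{MKTCR}=\mathop{\arg\max}_{0\le j\le k_{\max}}\frac{\ln(1+\hat\lambda_j/V_{j-1})}{\ln(1+\hat\lambda_{j+1}/V_j)} .$$
Below, $\tilde r$ denotes either estimator.

### 2.2 Integrated Panel without Common Trends

We consider
$$y_t=\mu+\sum_{i=1}^{t-1}\xi_ie_i+z_t,\qquad t=1,\dots,T. \tag{2.1}$$
The scalar $\xi_i>0$ is the size of the $i$-th shock, the vector $e_i$ has norm close to one, and $z_t$ is a transitory component. Write $\xi=(\xi_1,\dots,\xi_n)$ and $w(I)=\sum_{i\in I}\xi_i^2$.

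**Assumption 1.** Given $\xi$, the vectors $e_1,\dots,e_n$ are independent with mean zero. For a nonrandom $\eta$ and all $i\ne j$,
$$\mathrm E\{(\|e_i\|^2-1)^2\mid\xi\}\le\eta,\qquad \mathrm E\{\langle e_i,e_j\rangle^2\mid\xi\}\le\eta .$$

The law of $\xi$ is unrestricted. To give examples, let $\Sigma=AA^\top$ and $\varrho=\operatorname{Tr}(\Sigma^2)/(\operatorname{Tr}\Sigma)^2$. Then $\varrho\to0$ exactly when $\|\Sigma\|/\operatorname{Tr}\Sigma\to0$, that is, when $\Sigma$ has no pervasive factor.

* Elliptical increments with scatter matrix $\Sigma$ satisfy the assumption with $\eta=2\varrho$. Here the directions are independent, and the radii form any positive sequence independent of them.
* So do increments $\zeta_iAg_i$, where the $g_i$ have independent standardized entries with bounded fourth moments and $(\zeta_i)$ is any positive sequence independent of them. Take $\xi_i=\zeta_i\sqrt{\operatorname{Tr}\Sigma}$, which gives $\eta=O(\varrho)$. This covers all multivariate $t$ laws.
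* So do increments whose entries are i.i.d. from any continuous symmetric law. Take $\xi_i$ to be the norm of the increment, which gives $\eta=1/N$.

We measure the transitory component by
$$\kappa=\mathrm E\operatorname{avg}_I\min\{1,\|z_t-z_s\|^2/w(I)\},$$
and put $\varepsilon=13\sqrt\eta+8\sqrt\kappa$.

**Assumption 2.** $\varepsilon\to0$ as $m\to\infty$.

Suppose, for instance, that $\xi_i=c_N\zeta_i$ for a fixed positive stationary sequence $(\zeta_i)$, and that the variables $\|z_t\|/c_N$ are uniformly tight. Then $\kappa\to0$, since $\sum_i\zeta_i^2=\infty$ almost surely. No independence is required of $z_t$. It may contain genuine stationary factors, or the Beveridge–Nelson remainder of serially correlated increments.

## 3. Methodology and Theoretical Properties

We first replace $\hat K$ by a matrix that depends only on the shock sizes. Let $b_I\in\mathbb R^n$ be the unit vector with entries $\xi_i/\sqrt{w(I)}$ for $i\in I$ and zero elsewhere. Define
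$$M_\xi=\operatorname{avg}_I\,b_Ib_I^\top .$$
This is the Kendall's tau matrix of a walk with exactly orthogonal steps.

**Lemma 3.1.** *Under Assumption 1, for all $N$ and $T\ge2$,*
$$\mathrm E\sum_{j\ge1}\{\lambda_j(\hat K)-\lambda_j(M_\xi)\}^2\le\varepsilon^2 .$$

It remains to find which spectra $M_\xi$ can have. Let $\pi=(\pi_1,\dots,\pi_n)$ be an ordering of $\{1,\dots,n\}$, and regard $i$ as the gap between dates $i$ and $i+1$. Cut the sample at $\pi_1$, then at $\pi_2$, and so on. The cut at $i$ splits one current block into blocks of $L_i$ and $R_i$ dates. Put
$$v^\pi=\binom T2^{-1}(L_1R_1,\dots,L_nR_n).$$
Up to the normalization, these are the vertices of Loday's realization of the associahedron [11]; see also Postnikov [14]. For $T=4$ they are $(3,2,1)$, $(3,1,2)$, $(1,4,1)$, $(2,1,3)$ and $(1,2,3)$, divided by 6. Let $\mathcal P_T$ be the convex hull of all coordinate permutations of all $v^\pi$.

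**Theorem 3.1.** *Let $T\ge2$, and let $\xi$ range over $(0,\infty)^n$.*

*(i) For $1\le k\le n$,*
$$\sup_\xi S_k(M_\xi)=\tau_{k,T}:=\max_{T_0+\dots+T_k=T}\frac{T^2-\sum_aT_a^2}{T(T-1)}\le\frac k{k+1}\cdot\frac T{T-1},$$
*where the $T_a$ are positive integers. The last inequality is an equality when $k+1$ divides $T$, and $\tau_{k,T}\to k/(k+1)$ as $T\to\infty$.*

*(ii) The closed convex hull of the eigenvalue vectors of the matrices $M_\xi$, listed in all orders, is $\mathcal P_T$. Hence, for every symmetric convex $\Phi:\mathbb R^n\to\mathbb R$,*
$$\sup_\xi\Phi\{\lambda_1(M_\xi),\dots,\lambda_n(M_\xi)\}=\max_\pi\Phi(v^\pi).$$

The worst case in (i) consists of $k$ very large shocks that divide the sample into equal parts. A fraction of about $k/(k+1)$ of the pairs of dates then straddles one of them. The content of the theorem is that no other choice of sizes does better, with any $k$-dimensional subspace. The proof converts a subspace into $k$ random cuts by means of a determinantal measure.

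**Corollary 3.1.** *Under Assumption 1, for every $x>0$, with probability at least $1-\varepsilon^2/x^2$,*
$$S_k(\hat K)\le\frac k{k+1}\cdot\frac T{T-1}+x\sqrt k\quad\text{for all }k\le n,\qquad
\|\hat K\|_F\le\sqrt{\frac27}\cdot\frac T{T-1}+x .$$
*Neither $k/(k+1)$ nor $2/7$ can be replaced by a smaller constant.*

**Remark 3.1.** Fix $k$ and $0<x<1/(k+1)$, and declare a common trend when $S_k(\hat K)>k/(k+1)+x$. Under Assumptions 1 and 2 the probability of doing so tends to zero, with no knowledge of the tails or the volatility.

Suppose instead that $y_t=\Lambda F_t+u_t$ has at most $k$ factors, and that $\|u_t-u_s\|/\|\Lambda(F_t-F_s)\|\to0$ in probability for a uniformly drawn pair. This is the situation of integrated factors with stationary errors [2]. The vectors $s_I$ then concentrate near the span of $\Lambda$, so $S_k(\hat K)\to1$ and the trend is detected.

No threshold below one is valid in this generality for the covariance matrix. As a single $\xi_i\to\infty$, its first eigenvalue takes up the whole trace.

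The next result shows that the spurious factors, though bounded, are always present.

**Theorem 3.2.** *Let $\xi_1,\dots,\xi_n$ be exchangeable. Then*
$$\mathrm E\lambda_1(M_\xi)\ge\frac13,\qquad \mathrm E\{1-S_k(M_\xi)\}\le\frac{4\ln(ek/2)}k\quad(k\ge2).$$
*Moreover, for $k\ge1$, $T\ge2k$ and every integer $l\ge\max\{k,2\}$,*
$$\Pr\Big\{\lambda_k(M_\xi)<\frac1{4kl}\Big\}\le\frac{16k\ln(el/2)}l .$$

**Corollary 3.2.** *Under Assumptions 1 and 2 with exchangeable $\xi$, as $m\to\infty$ we have $\lambda_k(\hat K)\asymp1$ for every fixed $k$, and $\Pr(\tilde r=0)\to0$.*

Some condition on $\xi$ is needed here. If $\xi_i=\theta^i$ and $\theta\to0$, then $\lambda_1(M_\xi)\to2/T$.

## 4. Worked Examples

We now find the limiting spectrum. The results of this section are analytic, and no simulation is used.

Let $\nu$ be the law of the interval between two independent uniform points of $[0,1]$. For a finite measure $W$ on $[0,1]$, let $\beta_I=\mathbf 1_I/\sqrt{W(I)}\in L^2(W)$, with $\beta_I=0$ if $W(I)=0$. Define
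$$\mathcal K_W=\int\beta_I\otimes\beta_I\;\nu(dI).$$
This operator has trace one if $W$ has full support.

**Lemma 4.1.** *Let Assumptions 1 and 2 hold. Suppose that, after multiplication by positive constants, the measures $\sum_i\xi_i^2\delta_{i/T}$ converge in distribution, in the weak topology, to a finite measure $W$ that has full support almost surely. Then, for every $k$,*
$$\{\lambda_j(\hat K)\}_{j\le k}\xrightarrow{d}\{\lambda_j(\mathcal K_W)\}_{j\le k}.$$

In the rest of this section Assumptions 1 and 2 hold, and $\xi_i=c_N\zeta_i$ for a fixed positive sequence $(\zeta_i)$.

### 4.1 Part I: Finite Variance

Let $(\zeta_i)$ be stationary and ergodic with $\mathrm E\zeta_1^2<\infty$, as for Gaussian or $t_3$ increments. By the ergodic theorem, Lemma 4.1 applies with $W$ equal to Lebesgue measure. Denote the limiting eigenvalues, which are nonrandom, by $\omega_j$.

**Theorem 4.1.** *We have*
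$$0.405<\omega_1<0.429,\qquad \omega_j\sim\frac{4\ln j}{\pi^2j^2}\quad(j\to\infty).$$
*Furthermore, $\Pr(\tilde r=1)\to1$ for every fixed $k_{\max}$.*

Thus the 61% of [13] becomes a figure between 40% and 43%, and the order $(\ln k)/k$ in Theorem 3.2 cannot be improved. Both estimators report one factor, however many stationary factors $z_t$ contains.

### 4.2 Part II: Infinite Variance

Let the $\zeta_i$ be i.i.d. with $\Pr(\zeta_1>x)$ regularly varying of index $-\alpha$, where $0<\alpha<2$. Multivariate Cauchy increments have $\alpha=1$. By the functional stable limit theorem [15, Chapter 7], Lemma 4.1 applies with $W$ the jump measure of an $\alpha/2$-stable subordinator. The locations and masses of its atoms form a Poisson process with intensity $dt\times(\alpha/2)x^{-\alpha/2-1}dx$.

**Theorem 4.2.** *For every $0<\alpha<2$:*

*(i) the essential supremum of $S_k(\mathcal K_W)$ is $k/(k+1)$ for every $k$;*

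*(ii) $\liminf_{m\to\infty}\Pr(\tilde r=k)>0$ for every $1\le k\le k_{\max}$;*

*(iii) $\lambda_j(\mathcal K_W)\asymp j^{-2}$ as $j\to\infty$.*

So the ceiling is sharp for each of these laws, and the decay exponent of the spurious eigenvalues does not depend on the tail index.

## 5. Conclusions

Kendall's tau does not prevent spurious factors in an integrated panel, but it limits their size in a way that the covariance matrix does not. In the limit, one spurious factor explains at most one half, two explain at most two thirds, and so on, for all shock sizes. An estimate of one factor from MKER or MKTCR, with a leading eigenvalue a little above 0.4, is what a factorless finite-variance random walk produces.

Theorem 3.1 identifies the closed convex hull of the possible spectra, and we do not know the set itself. The constants in $\varepsilon$ are not optimized, so the rule in Remark 3.1 is conservative. Our results concern an exact unit root without drift. Roots local to unity and detrended data remain open.

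## Appendix: Proofs of Main Results

### Proof of Lemma 3.1

Put $a_I=\sum_ib_{Ii}e_i$ and $h_I=(z_t-z_s)/\sqrt{w(I)}$, so that $s_I$ is the direction of $a_I+h_I$. Let
$$D_{IJ}=\langle a_I,a_J\rangle-\langle b_I,b_J\rangle
=\sum_ib_{Ii}b_{Ji}(\|e_i\|^2-1)+\sum_{i<j}(b_{Ii}b_{Jj}+b_{Ij}b_{Ji})\langle e_i,e_j\rangle .$$
Condition on $\xi$. The first sum has $L^2$ norm at most $\sqrt\eta$, because its coefficients are nonnegative and add up to at most one. The variables $\langle e_i,e_j\rangle$, $i<j$, are orthogonal, and their squared coefficients add up to at most 2. Hence
$$(\mathrm ED_{IJ}^2)^{1/2}\le(1+\sqrt2)\sqrt\eta .$$

Next, $\|s_I-(a_I+h_I)\|=|1-\|a_I+h_I\||$, which gives $\|s_I-a_I\|\le|1-\|a_I\||+2\|h_I\|$. Also $\|s_I-a_I\|\le|1-\|a_I\||+2$ and $|1-\|a_I\||\le|D_{II}|$. Therefore
$$\|s_I-a_I\|\le d_I:=|D_{II}|+2\min\{1,\|h_I\|\}.$$
It follows that
$$|\langle s_I,s_J\rangle-\langle b_I,b_J\rangle|\le\min\{2,\ |D_{IJ}|+d_I+d_J+d_Id_J\}\le|D_{IJ}|+2d_I+2d_J .$$
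Take the $L^2$ norm over the data and over independent uniform $I,J$. By Minkowski's inequality it is at most $5(1+\sqrt2)\sqrt\eta+8\sqrt\kappa\le\varepsilon$.

The nonzero eigenvalues of $\hat K$ and $M_\xi$ are those of the Gram matrices $\binom T2^{-1}(\langle s_I,s_J\rangle)$ and $\binom T2^{-1}(\langle b_I,b_J\rangle)$. The Hoffman–Wielandt inequality gives
$$\sum_j\{\lambda_j(\hat K)-\lambda_j(M_\xi)\}^2\le\operatorname{avg}_I\operatorname{avg}_J(\langle s_I,s_J\rangle-\langle b_I,b_J\rangle)^2 .$$
Taking expectations completes the proof. ∎

### Proof of Theorem 3.1

Step 1 converts a subspace into a random set of cuts. Step 2 proves the upper bound in (i), Step 3 constructs the extreme cases, and Step 4 completes (ii).

For $Z\subset\{1,\dots,n\}$, let $\gamma(Z)$ be the fraction of intervals that meet $Z$.

**Step 1.** Let $U$ be an $n\times k$ matrix with orthonormal columns, and let $U_Z$ consist of its rows indexed by $Z$. By the Cauchy–Binet formula, the weights $\det(U_Z)^2$, $|Z|=k$, sum to one. They define the determinantal measure of the column space of $U$. If $Z$ has this law, the same formula gives
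$$\Pr(Z\cap I=\emptyset)=\det(U_{I^c}^\top U_{I^c})=\det(\mathrm{Id}_k-U_I^\top U_I)\le1-\|U_I\|^2 .$$
The inequality holds because all eigenvalues of $U_I^\top U_I$ lie in $[0,1]$. Since $b_I$ is a unit vector supported on $I$, we have $\|U^\top b_I\|\le\|U_I\|$. Thus $\|U^\top b_I\|^2\le\Pr(Z\cap I\ne\emptyset)$.

Fix an ordered orthonormal eigenbasis of $M_\xi$. Take its first $k$ vectors as the columns of $U$, and call the random set $Z_k$. Averaging over $I$ gives
$$S_k(M_\xi)\le\mathrm E\,\gamma(Z_k). \tag{A.1}$$

**Step 2.** A set $Z$ of $k$ cuts divides the dates into blocks of sizes $T_0,\dots,T_k$. An interval meets $Z$ exactly when its two dates lie in different blocks. So
$$\gamma(Z)=\frac{T^2-\sum_aT_a^2}{T(T-1)}\le\tau_{k,T},$$
and (A.1) yields $S_k(M_\xi)\le\tau_{k,T}$. The stated properties of $\tau_{k,T}$ follow from $\sum_aT_a^2\ge T^2/(k+1)$ and from taking the blocks as equal as possible.

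**Step 3.** Given $\pi$, let $\xi_{\pi_j}=\theta^j$ and let $\theta\to0$. Then $b_I$ tends to the coordinate vector of the element of $I$ that comes first in $\pi$. That element is $i$ exactly when the cut at $i$ is the first to separate the two dates, which happens for $L_iR_i$ pairs. Hence
$$M_\xi\to\operatorname{diag}(v^\pi),\qquad\sum_{j\le k}v^\pi_{\pi_j}=\gamma(\{\pi_1,\dots,\pi_k\}). \tag{A.2}$$
Starting $\pi$ with an optimal set of $k$ cuts completes (i). Also, (A.2) shows that the closed convex hull in (ii) contains $\mathcal P_T$.

**Step 4.** We use a theorem of Lyons [12, Theorem 6.2]: if $H\subset H'$ are subspaces of $\mathbb R^n$, then the determinantal measure of $H$ is stochastically dominated by that of $H'$. By Strassen's theorem, the two random sets can then be coupled so that the first is contained in the second.

Joining these couplings into a Markov chain gives $Z_1\subset Z_2\subset\dots\subset Z_n$. Thus $Z_k=\{\pi_1,\dots,\pi_k\}$ for a random ordering $\pi$. Put
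$$\bar v=\mathrm E(v^\pi_{\pi_1},\dots,v^\pi_{\pi_n})\in\mathcal P_T .$$
By (A.1) and (A.2), $S_k(M_\xi)\le\bar v_1+\dots+\bar v_k$ for every $k$, and both sides equal one when $k=n$. So $\bar v$ majorizes the eigenvalue vector of $M_\xi$. By Rado's theorem, a vector majorized by $\bar v$ is a convex combination of its coordinate permutations. The eigenvalue vector therefore lies in $\mathcal P_T$. The claim about $\Phi$ follows by convexity and continuity. ∎

### Proof of Corollary 3.1

By Lemma 3.1 and Markov's inequality, the two eigenvalue sequences are within $\ell^2$ distance $x$ with probability at least $1-\varepsilon^2/x^2$. The first bound follows from the Cauchy–Schwarz inequality and Theorem 3.1(i).

For the second, we claim that $\sum_i(L_iR_i)^2\le T^4/14$ for every $\pi$. This follows by induction on $T$: if the first cut gives blocks of sizes $L$ and $R$, then
$$14L^2R^2+L^4+R^4\le(L+R)^4 .$$
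Theorem 3.1(ii) now gives $\|M_\xi\|_F^2\le(2/7)\,T^2/(T-1)^2$.

If $T=2^d$ and every block is halved, then $\sum_i(L_iR_i)^2=(1-8^{-d})T^4/14$. Both constants are therefore asymptotically optimal for $M_\xi$. Lemma 3.1 transfers this to $\hat K$ on taking nonrandom $\xi$, $z_t=0$ and $\eta\to0$. ∎

### Proof of Theorem 3.2

Exchangeability gives $\mathrm E\{w(B)/w(I)\}=|B|/|I|$ for every set $B\subset I$. If $B\subset I$ is an interval, then $\langle b_B,b_I\rangle^2=w(B)/w(I)$. Testing $M_\xi$ on $b_{\{1,\dots,n\}}$ gives
$$\mathrm E\lambda_1(M_\xi)\ge\operatorname{avg}_I\frac{|I|}n=\frac{T+1}{3(T-1)}\ge\frac13 .$$

Now partition $\{1,\dots,n\}$ into at most $k$ intervals $B$ of length at most $\lceil n/k\rceil$. The vectors $b_B$ are orthonormal, so Ky Fan's maximum principle gives
$$S_k(M_\xi)\ge\operatorname{avg}_I\sum_{B\subset I}\frac{w(B)}{w(I)} .$$
The blocks contained in $I$ cover all but at most $2n/k$ of its elements. There are at most $n$ intervals of each length $\ell$. Hence
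$$\mathrm E\{1-S_k(M_\xi)\}\le\frac2n\sum_{\ell=1}^n\min\Big\{1,\frac{2n}{k\ell}\Big\}\le2\int_0^1\min\Big\{1,\frac2{kx}\Big\}dx=\frac{4\ln(ek/2)}k .$$

For the last claim, Theorem 3.1(i) and $T\ge2k$ give
$$1-S_{k-1}(M_\xi)\ge\frac{T-k}{k(T-1)}\ge\frac1{2k}.$$
By Markov's inequality, $1-S_l(M_\xi)\le1/(4k)$ outside an event of probability at most $16k\ln(el/2)/l$. When this holds, $l\lambda_k(M_\xi)\ge S_l(M_\xi)-S_{k-1}(M_\xi)\ge1/(4k)$. ∎

### Proof of Corollary 3.2

The first claim follows from Lemma 3.1 and Theorem 3.2 with $l$ large. Hence $\hat\lambda_0/\hat\lambda_1\to0$ in probability, while $\hat\lambda_1/\hat\lambda_2\ge1$. This settles MKER.

For $-1\le j\le k_{\max}$ we have $V_j=c\sqrt m+O(1)$, and the $\hat\lambda_j$ are bounded. Therefore
$$\frac{\ln(1+\hat\lambda_j/V_{j-1})}{\ln(1+\hat\lambda_{j+1}/V_j)}=\{1+o(1)\}\frac{\hat\lambda_j}{\hat\lambda_{j+1}},\qquad0\le j\le k_{\max}, \tag{A.3}$$
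uniformly in the data. This settles MKTCR. ∎

### Proof of Lemma 4.1

Let $W_T$ be the rescaled measure. Under $\nu$, each nonempty run of consecutive atoms of $W_T$ is selected with probability $2/T^2$. So $\mathcal K_{W_T}$ is unitarily equivalent to $(1-1/T)M_\xi$.

The nonzero eigenvalues of $\mathcal K_W$ are those of the integral operator on $L^2(\nu)$ with kernel
$$G_W(I,J)=\langle\beta_I,\beta_J\rangle=\frac{W(I\cap J)}{\sqrt{W(I)W(J)}}\in[0,1],$$
and likewise for $W_T$.

By Skorokhod's representation we may assume that $W_T\to W$ weakly almost surely. For almost every $(I,J)$, no endpoint is an atom of $W$ and $W(I)W(J)>0$. Thus $G_{W_T}\to G_W$ almost everywhere, and hence in $L^2(\nu\otimes\nu)$. The integral operators converge in Hilbert–Schmidt norm, so their eigenvalues converge. Lemma 3.1 completes the proof. ∎

### Proof of Theorem 4.1

**Step 1: the quadratic form.** For $f\in L^2[0,1]$, let $F$ be its primitive with mean zero. Let $F_i$ be the coefficients of $F$ in the orthonormal Legendre basis of $L^2[0,1]$, and let $H_i=1+1/2+\dots+1/i$.

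The operator $F\mapsto\int_0^1\{F(t)-F(s)\}|t-s|^{-1}ds$ is symmetric on polynomials and sends $t^i$ to $2H_it^i$ plus terms of lower degree. So the Legendre polynomials are its eigenfunctions, as observed by Tuck [16]. This fact and Legendre's equation give
$$\langle f,\mathcal K_Wf\rangle=\int_0^1\!\!\int_0^1\frac{\{F(t)-F(s)\}^2}{|t-s|}\,ds\,dt=4\sum_{i\ge1}H_iF_i^2, \tag{A.4}$$
$$\sum_{i\ge1}i(i+1)F_i^2=\int_0^1t(1-t)f(t)^2dt\le\frac{\|f\|^2}4. \tag{A.5}$$
Both extend from polynomials to all $f$ by density. In the basis $\phi_j=\sqrt2\sin(\pi jt)$, the form $f\mapsto\|F\|^2$ is diagonal with entries $(\pi j)^{-2}$.

**Step 2: two-sided bounds.** For all $j,l\ge1$,
$$\frac{4H_l}{\pi^2(j+l-1)^2}\le\omega_j\le\frac{4a_l}{\pi^2j^2}+\frac1{2l^2},\qquad a_l=H_l-\frac{l+1}{2l}\ge0. \tag{A.6}$$
For the lower bound, apply (A.4) to those $f\in\operatorname{span}(\phi_1,\dots,\phi_{j+l-1})$ with $F_1=\dots=F_{l-1}=0$. They form a space of dimension at least $j$.

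For the upper bound, note that the polygon through the points $(i(i+1),H_i)$, $i\ge0$, has decreasing slopes $1/(2i^2)$. Hence $H_i\le a_l+i(i+1)/(2l^2)$ for all $i$. Insert this in (A.4), and use (A.5) and the min–max principle.

Taking $l=\lceil j/\ln j\rceil$ on the left of (A.6) and $l=j$ on the right gives the asymptotic formula. Taking $(j,l)=(1,1)$ on the left and $(1,2),(2,3),(3,5)$ on the right gives
$$0.405<\omega_1<0.429,\qquad\omega_2<0.174,\qquad\omega_3<0.096 .$$

**Step 3: a lower bound for $\omega_3$.** The primitives of $\phi_1$ and $\phi_3$ involve only odd Legendre polynomials, and that of $\phi_2$ only even ones. So the compression of $\mathcal K_W$ to the span of these three functions splits into two blocks. The $\phi_2$ block is at least $4H_2/(2\pi)^2>0.15$.

The other block is $DBD$, where $D=\operatorname{diag}\{1/\pi,1/(3\pi)\}$ and $B$ is the matrix of the form $4\sum H_iF_i^2$ on two orthonormal functions that are odd about $1/2$. By the min–max principle, the eigenvalues of $B$ are at least $4H_1$ and $4H_3$ respectively. Thus $\det(DBD)\ge88/(27\pi^4)>0.0334$. The larger eigenvalue of $DBD$ is at most $\omega_1<0.429$, so the smaller exceeds $0.077$. Therefore $\omega_3>0.077$.

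**Step 4: the ratios.** Fix $a\in(0,1)$ and discard the intervals that contain $a$. This bounds $\mathcal K_W$ from below by an operator unitarily equivalent to $a^2\mathcal K_W\oplus(1-a)^2\mathcal K_W$. Hence $\omega_{j+1}\ge\min\{a^2\omega_j,(1-a)^2\omega_1\}$. Choosing $a$ to equalize the two terms gives
$$\frac{\omega_j}{\omega_{j+1}}\le\Big(1+\sqrt{\omega_j/\omega_1}\Big)^2<2.25\qquad(j\ge3).$$
Also $\omega_2/\omega_3<0.174/0.077<2.27$, whereas $\omega_1/\omega_2>0.405/0.174>2.32$. The ratio is thus uniquely maximized at $j=1$. Lemma 4.1, the limit $\hat\lambda_0\to0$ and (A.3) give $\Pr(\tilde r=1)\to1$. ∎

### Proof of Theorem 4.2

Write $\lambda_j$ and $S_k$ for $\lambda_j(\mathcal K_W)$ and $S_k(\mathcal K_W)$. Corollary 3.1 and Lemma 4.1 give $S_k\le k/(k+1)$ almost surely. Since the trace is one, every $\lambda_j$ is positive.

**Parts (i) and (ii).** Fix $k$ and a large integer $q$, and put $Q=(k+1)q$. Order the cuts of a sample of size $Q$ as follows: first $q,2q,\dots,kq$, and then the others from left to right. Call this ordering $\pi$. In decreasing order, its products $L_iR_i$ are
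$$\ell_1=kq^2,\quad\ell_2=(k-1)q^2,\quad\dots,\quad\ell_k=q^2,$$
followed by $q-1,q-2,\dots,1$, each repeated $k+1$ times.

For small $\theta>0$, let $E_\theta$ be the following event. For each $j<Q$, the measure $W$ has one atom within $\theta$ of $\pi_j/Q$ with mass in $[\theta^{j-Q},2\theta^{j-Q}]$. It has no other atom of mass above one. Its remaining atoms have total mass at most $2\alpha/(2-\alpha)$.

The atoms of mass above one form a finite Poisson process. They are independent of the other atoms, whose total mass has mean $\alpha/(2-\alpha)$. Hence $\Pr(E_\theta)>0$.

The following estimates hold uniformly on $E_\theta$ as $\theta\to0$.

* If $I$ contains one of the $Q-1$ large atoms, then $\beta_I$ is within $o(1)$ of the normalized indicator of its largest atom.
* The atom near $i/Q$ plays this role with $\nu$-probability $2L_iR_i/Q^2+o(1)$.
* The remaining intervals contribute a direct sum of $Q$ nonnegative operators, one for each gap left by the large atoms. Each has trace $Q^{-2}+o(1)$.

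Weyl's inequality therefore gives
$$\ell_j-o(1)\le\frac{Q^2}2\lambda_j\le\ell_j+\frac12+o(1),\qquad j<Q .$$
Summing the lower bounds over $j\le k$ gives $S_k\ge k/(k+1)-o(1)$, which proves (i).

Now let $k\le k_{\max}$, and take $q$ large and then $\theta$ small. On $E_\theta$ we have $\lambda_k/\lambda_{k+1}>4$, and $\lambda_j/\lambda_{j+1}<3$ for every other $1\le j\le k_{\max}$. These conditions define an open set. Lemma 4.1, the portmanteau theorem, the limit $\hat\lambda_0\to0$ and (A.3) prove (ii).

**Part (iii).** Divide $[0,1]$ into $k$ equal cells, and call an atom small if its mass is at most $k^{-2/\alpha}$. Let $\mathcal V\subset L^2(W)$ be spanned by the indicators of the cells and of the atoms that are not small. The number of those atoms is Poisson with mean $k$, so $\dim\mathcal V\le3k$ with probability tending to one.

Let $I$ have length $x\ge4/k$. The squared distance from $\mathbf 1_I$ to $\mathcal V$ is at most the mass of the small atoms in the two cells that $I$ covers partially. This mass has mean at most $2\alpha(2-\alpha)^{-1}k^{-2/\alpha}$. It is independent of the mass of the cells inside $I$, which is stochastically at least $(x/2)^{2/\alpha}W([0,1])$. Moreover,
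$$\mathrm E\,W([0,1])^{-1}=\int_0^\infty\exp\{-\Gamma(1-\alpha/2)u^{\alpha/2}\}\,du<\infty .$$
Hence $\mathrm E\operatorname{dist}^2(\beta_I,\mathcal V)\le C_\alpha(kx)^{-2/\alpha}$. Under $\nu$ the length has density at most 2, and $2/\alpha>1$. Therefore
$$\mathrm E\int\operatorname{dist}^2(\beta_I,\mathcal V)\,\nu(dI)\le\frac8k+2C_\alpha\int_{4/k}^\infty(kx)^{-2/\alpha}dx=O(1/k).$$
By Ky Fan's principle, $1-S_{3k}=O_p(1/k)$. By monotonicity, the family $\{k(1-S_k)\}_{k\ge1}$ is tight.

It follows that $\lambda_j\le(2/j)(1-S_{\lfloor j/2\rfloor})=O_p(j^{-2})$. Conversely, for a large integer $C$ we have $1-S_{Cj}\le1/(2j)$ with probability close to one, uniformly in $j$. Since $1-S_{j-1}\ge1/j$, on this event
$$Cj\,\lambda_j\ge S_{Cj}-S_{j-1}\ge\frac1{2j}.$$
Thus $\lambda_j\asymp j^{-2}$. ∎
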